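# Sharp Limits on Choosing the Reference Environment in Hierarchical False Discovery Rate Control for Gaussian Survival Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical testing examines the interactions of a gene only after its main effect is found significant. That main effect is the effect at an arbitrary reference value of the $q$ environmental variables. We determine how much can be gained by choosing this value from the data. The setting is an independently censored accelerated failure time model with independent standard Gaussian covariates and errors, $d$ genes of which order $s$ are active, and $s\log d=o(\sqrt n)$.

Suppose the active genes share one unknown environmental profile and have standardized strengths between $t+b$ and $2t$, where $t=\sqrt{2\log(d/s)}$ and $b$ is fixed. Let $s\to\infty$, $s\le d^{1-c}$ and $q=o(s\log d)$. Then the minimax sum of the gene-level false discovery rate (FDR) and false negative rate jumps from $1-\Phi(b)$, its value for a known profile, to $1$ as $q$ crosses
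$$
q^*=\frac{4\{b\Phi(b)+\phi(b)\}\,st}{\log\log d}.
$$
A leave-one-gene-out procedure with finite-sample FDR control attains the bound. We also find the limiting false discovery proportion of the thresholding rule of Liang, Zhang and Ma, applied to score statistics, when the reference maximizes the number of discoveries. With $s$ strong main effects, no interactions, a level below $1/2$ and stated growth conditions, the rule keeps its level if and only if $s/(q\log\log d)\to\infty$.

**Keywords:** High-dimensional survival; Interaction analysis; FDR control; Minimax lower bound; Phase transition.

## 1. Introduction

Gene-environment interaction analysis relates an outcome to many genes $X_j$, a shorter vector $Z$ of environmental variables, and their products. For censored outcomes, Liang, Zhang and Ma [1] propose a hierarchical procedure under the accelerated failure time (AFT) model. A gene enters only if its main-effect statistic passes a threshold, and its interactions are then compared with the same threshold. Their Theorem 2 states asymptotic FDR control for a fixed number $q$ of environmental variables and a fixed coding of them.

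The first stage depends on that coding. If gene $j$ has main effect $\alpha_j$ and interaction vector $\beta_j$, moving the origin of $Z$ to $z$ turns the main effect into $\alpha_j+z^\top\beta_j$. This is well known [2, 3], and it is visible in the breast cancer analysis of [1]. There ESR1 has main effect $-2.322$ and interaction $2.442$ with the 0/1 estrogen receptor status. Taken at face value, the main effect becomes $0.120$ if the other status is the reference. An evident way to improve the procedure is therefore to learn the reference from the data.

Earlier work does not say how far this can go. Joint tests of a gene's main effect and interactions [4] avoid the reference, but do not pool information across genes. Du and Zhang [5] learn a common projection direction for bivariate p-values. Ignatiadis and Huber [6] protect validity by learning from hypotheses other than the one under test, an idea that we borrow. Duan et al. [7] study the power of a particular two-stage interaction test.

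The closest optimality result is due to Abraham, Castillo and Roquain [8]. For $s$ scalar Gaussian signals of size $\sqrt{2\log(d/s)}+b$, they show that the minimax sum of the FDR and the false negative rate tends to $1-\Phi(b)$. In our problem this corresponds to a known best reference. All-or-nothing theorems for sparse low-rank models [9, 10] locate a critical signal size up to a factor $1+o(1)$. The transition studied here takes place inside such a window.

Working in a Gaussian AFT model, we obtain two sharp results. Theorem 1 concerns genes with a common environmental profile. Below an explicit number of environmental variables, not knowing the best reference costs no power asymptotically. Above it, no procedure beats trivial guessing, even when a known reference would reveal 99% of the active genes. Theorem 2 is an example showing that the rule of [1] loses its level much earlier, at $q\asymp s/\log\log d$, if the reference is picked for its yield. The inflated error rate is found exactly.

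Section 2 defines the model and the procedures. Section 3 gives the conditions and theorems, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Notations

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $G(x)=2\{1-\Phi(x)\}$ and
$$
\psi(b)=E(b+\zeta)_+=b\Phi(b)+\phi(b),\qquad \zeta\sim\mathcal N(0,1).
$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Coordinates in $\mathbb R^{q+1}$ are indexed by $0,\dots,q$, with $q\ge1$, and $\mathbb S^q$ is the unit sphere. Limits are taken as $d\to\infty$, with $n,s,q,b$ depending on $d$. Maximizers are chosen measurably.

### 2.2. Modeling and error criteria

Let $T$ and $C$ be the log event and censoring times. We observe $n>q$ independent copies of $(Y,\delta,X,Z)$, where $Y=\min(T,C)$, $\delta=1(T\le C)$ and
$$
T=\sum_{j=1}^dX_j(\alpha_j+Z^\top\beta_j)+\varepsilon. \tag{1}
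$$
Write $\theta_j=(\alpha_j,\beta_j^\top)^\top$, $\widetilde Z=(1,Z^\top)^\top$ and $\mathcal S=\{j:\theta_j\ne0\}$. Under the hierarchy, $\mathcal S$ is the set of nonzero main effects.

A procedure returns possibly randomized weights $w\in[0,1]^d$. Its false discovery proportion and true positive proportion are
$$
\mathrm{FDP}=\frac{\sum_{j\notin\mathcal S}w_j}{\sum_jw_j},\qquad
\mathrm{TPP}=\frac{\sum_{j\in\mathcal S}w_j}{|\mathcal S|},
$$
with $0/0=0$. Their expectations are the FDR and the power.

Binary weights describe the selection of genes, which is the first stage of a hierarchical procedure. One may also let $w_j$ be the fraction of the $q+1$ hypotheses on gene $j$ that are rejected. When all coefficients of the active genes are nonzero, this gives the overall FDP of [1] and the overall power.

### 2.3. Score statistics and the reference environment

Define
$$
T^*=\delta Y+(1-\delta)\frac{\phi(Y)}{1-\Phi(Y)},\qquad \mathcal I=E_0(T^*)^2>0,
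$$
where $E_0$ refers to $\theta=0$ with standard normal errors. Then $T^*=E_0(T\mid Y,\delta)$. Let $\mathbf A$ be the matrix with rows $T_i^*\widetilde Z_i^\top$, and let $\mathbf x_j\in\mathbb R^n$ hold the values of gene $j$. Set
$$
U_j=(\mathbf A^\top\mathbf A)^{-1/2}\mathbf A^\top\mathbf x_j,\qquad \mu_j=\sqrt{n\mathcal I}\,\theta_j .
$$
Under the conditions of Section 3, Lemma 1 shows that the $U_j$ are asymptotically sufficient and behave as independent $\mathcal N(\mu_j,\mathbf I)$ vectors.

At reference $z$, the interaction statistics are $U_{j1},\dots,U_{jq}$. The main-effect statistic is $u_z^\top U_j$, where
$$
u_z=\frac{(1,z^\top)^\top}{\sqrt{1+\|z\|^2}}.
$$
References within one standard deviation of the center give the directions
$$
\mathcal U=\{u_z:z\in[-1,1]^q\}=\{u\in\mathbb S^q:u_0\ge\max_{k\ge1}|u_k|\}.
$$

With $t=\sqrt{2\log(d/s)}$, let $\Theta(s,b)$ consist of the parameters with $s\le|\mathcal S|\le2s$ such that, for some $u\in\mathcal U$,
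$$
\mu_j=c_ju,\qquad t+b\le|c_j|\le2t\qquad(j\in\mathcal S). \tag{2}
$$
In this class the environment rescales all genetic effects by one factor, as in Tukey-type interaction models [11]. The hierarchy holds in the strong form $|\beta_{jk}|\le|\alpha_j|$. The best reference is the $z$ with $u_z=u$.

### 2.4. Two ways of choosing the reference

The first way runs the thresholding rule of [1] at every reference and reports the most productive one. Let
$$
R_z(\tau)=\sum_{j=1}^d1(|u_z^\top U_j|\ge\tau)\Big\{1+\sum_{k=1}^q1(|U_{jk}|\ge\tau)\Big\}.
$$
As in [1], put $p=d+(d+1)q$ and $t_p=(2\log p-2\log\log p)^{1/2}$.

> **Algorithm 1: Post hoc reference**
>
> *Step 1.* For each $z\in[-1,1]^q$, compute
> $$t_0(z)=\inf\big\{0\le\tau\le t_p:\ dG(\tau)\{1+qG(\tau)\}\le\alpha\,(R_z(\tau)\vee1)\big\}.$$
> If the set is empty, take $t_0(z)=\sqrt{2\log p}$.
>
> *Step 2.* Choose $\widehat z$ to maximize $R_z(t_0(z))$, and report the effects counted at $\widehat z$.

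The second way lets the other genes choose the direction in which each gene is tested. Let $\mathcal T=\{i/\log d:1\le i\le\lceil\log^2d\rceil\}$ and $H_d=\sum_{i\le d}1/i$.

> **Algorithm 2: Leave-one-gene-out reference**
>
> *Step 1.* For each $j$ and $\tau\in\mathcal T$, let $\widehat u_{j,\tau}$ maximize $\sum_{l\ne j}(|u^\top U_l|-\tau)_+$ over $u\in\mathbb S^q$.
>
> *Step 2.* Set $P_j=\min\{1,\ |\mathcal T|\min_{\tau\in\mathcal T}G(|\widehat u_{j,\tau}^\top U_j|)\}$.
>
> *Step 3.* Apply the Benjamini–Yekutieli procedure [12]: select the genes with the $k$ smallest p-values, where $k$ is the largest index with $P_{(k)}\le\alpha k/(dH_d)$, or zero if there is none.

Algorithm 2 uses no knowledge of $s$, $b$, $u$ or the censoring distribution.

## 3. Asymptotic properties

We use two conditions.

**Condition 1.** The variables $X\sim\mathcal N(0,\mathbf I_d)$, $Z\sim\mathcal N(0,\mathbf I_q)$, $\varepsilon\sim\mathcal N(0,1)$ and $C$ are independent. The distribution of $C$ is arbitrary but fixed.

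**Condition 2.** We have $s\to\infty$, $s\le d^{1-c}$ for a fixed $c>0$, $s\log d=o(\sqrt n)$ and $q=o(s\log d)$. The sequence $b$ is bounded below, and $b=o(t)$.

These conditions allow $n\ll d$ and any fixed censoring rate below one. The restriction $s\log d=o(\sqrt n)$ is the gene-level version of the sparsity condition in Theorem 1(b) of [1].

Define
$$
\Lambda=\log\frac{st^2}{q},\qquad \Delta=\frac{st\,\psi(b)}{q\Lambda/2}.
$$
Condition 2 gives $\Lambda\to\infty$. The numerator of $\Delta$ is the log-likelihood evidence supplied by the active genes that exceed $t$. The denominator is the entropy cost of locating their common direction.

**Theorem 1.** *Assume Conditions 1 and 2. Let $\pi^*=\Phi(b)$ if $\liminf\Delta>1$, and let $\pi^*=0$ if $\limsup\Delta<1$. In either case:*

*(a) There is a prior on $\Theta(s,b)$, under which all coefficients of the active genes are nonzero, such that every sequence of procedures satisfies*
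$$
\mathrm{TPP}\le\pi^*+(1-\pi^*)\,\mathrm{FDP}+o_p(1).
$$

*(b) Algorithm 2 has $\mathrm{FDR}\le\alpha$ for every $\theta$ in (1) and every $n>q$. If $1/\log d\le\alpha<1$, its power is at least $\pi^*-o(1)$, uniformly over $\Theta(s,b)$.*

*Consequently,*
$$
\inf_w\sup_{\theta\in\Theta(s,b)}(\mathrm{FDR}+1-\mathrm{power})=1-\pi^*+o(1).
$$

For fixed $b$ and $q\asymp q^*$, we have $\Lambda\sim\frac12\log\log d$ and $\Delta\sim q^*/q$. Since $q\Lambda$ increases with $q$ in our range, the transition is at the value $q^*$ given in the abstract. Above $q^*$, a procedure with FDR at most $\alpha$ has worst-case power at most $\alpha+o(1)$. This is achieved by ignoring the data and rejecting everything with probability $\alpha$. By Section 2.2, the bound also applies to the overall FDR and power of hierarchical procedures.

The value $\Phi(b)$ for a known direction comes from [8]. The new assertions are that it remains attainable up to $q^*$ and that nothing is attainable beyond. Pooling across genes is essential here. The null standard deviation of a joint $\chi^2_{q+1}$ statistic dwarfs its noncentrality once $q\gg\log^2d$, whereas $q^*$ can be a power of $d$.

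For Algorithm 1, define
$$
\mathcal E=\frac q2\log\log d,\qquad N=s+\mathcal E,\qquad D(f)=f\log\frac f\alpha-f+\alpha .
$$

**Theorem 2.** *Assume Condition 1 and fix $\alpha\in(0,1/2)$. Let $s\ge0$ genes have $\mu_j=(3\sqrt{\log d},0,\dots,0)^\top$, and let all others be null. Suppose that*
$$
N\le d^{1/3},\qquad N\log d=o(\sqrt n),\qquad qN/\sqrt{\log d}\to\infty .
$$
*Then the proportion of false discoveries among all effects reported by Algorithm 1 is $f_d+o_p(1)$, where $f_d$ is the unique solution in $(\alpha,1]$ of*
$$
sD(f_d)=(1-f_d)\,\mathcal E .
$$
*In particular, its overall FDR is at most $\alpha+o(1)$ if and only if $s/(q\log\log d)\to\infty$.*

There are no interactions in this example, so the set of true hypotheses is the same at every reference. At $\alpha=0.1$, the limits for $s/\mathcal E=1$, $10$ and $100$ are about $0.54$, $0.25$ and $0.14$.

The last growth condition holds whenever $q\ge(\log d)^{1/4}$. It serves only to make the cap $t_p$ inactive, and it can be dropped if the cap is removed.

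## 4. Discussion

In the model studied here, a data-driven reference meets two limits. Post hoc selection stops being valid at $q\asymp s/\log\log d$. Leaving out the tested gene retains the power of the best reference for a further factor of order $\sqrt{\log d}$, and no method retains it beyond $q^*$.

The results have the following restrictions.

- The covariates are Gaussian, as in the simulations of [1], whose theory assumes bounded covariates. We also take them independent, omit environmental main effects and treat the error law as known. Theorem 1(a) carries over to any model containing this one. The other statements are not claimed outside it.
- Theorem 2 applies the rule of [1] to score statistics, which are exactly normal for null genes. It does not analyze the debiased Lasso.
- Algorithm 2 selects genes and does not test individual interactions. Its first step is nonconvex, and we do not know whether $q^*$ can be reached in polynomial time.
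- The case $\Delta\to1$ is open. Convergence on the scale $\log\log d$ may be slow, and we make no claim about finite-sample accuracy of the limits.

## Reference

[1] W. Liang, Q. Zhang, S. Ma, Hierarchical false discovery rate control for high-dimensional survival analysis with interactions, arXiv:2311.13767 (2023).

[2] J. A. Nelder, The selection of terms in response-surface models: how strong is the weak-heredity principle?, The American Statistician 52 (1998) 315–318.

[3] N. Hao, H. H. Zhang, A note on high-dimensional linear regression with interactions, The American Statistician 71 (2017) 291–297.

[4] P. Kraft, Y.-C. Yen, D. O. Stram, J. Morrison, W. J. Gauderman, Exploiting gene-environment interaction to detect genetic associations, Human Heredity 63 (2007) 111–119.

[5] L. Du, C. Zhang, Single-index modulated multiple testing, The Annals of Statistics 42 (2014) 1262–1311.

[6] N. Ignatiadis, W. Huber, Covariate powered cross-weighted multiple testing, Journal of the Royal Statistical Society: Series B 83 (2021) 720–751.

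[7] J. Duan, Y. Ning, X. Chen, Y. Chen, Two-stage hypothesis tests for variable interactions with FDR control, arXiv:2209.00077 (2022).

[8] K. Abraham, I. Castillo, E. Roquain, Sharp multiple testing boundary for sparse sequences, The Annals of Statistics 52 (2024), arXiv:2109.13601.

[9] J. Niles-Weed, I. Zadik, The all-or-nothing phenomenon in sparse tensor PCA, NeurIPS (2020).

[10] J. Barbier, N. Macris, C. Rush, All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation, NeurIPS (2020).

[11] N. Chatterjee, Z. Kalaylioglu, R. Moslehi, U. Peters, S. Wacholder, Powerful multilocus tests of genetic association in the presence of gene-gene and gene-environment interactions, American Journal of Human Genetics 79 (2006) 1002–1016.

[12] Y. Benjamini, D. Yekutieli, The control of the false discovery rate in multiple testing under dependency, The Annals of Statistics 29 (2001) 1165–1188.

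[13] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. 1, North-Holland, 2001.

[14] Y. I. Ingster, A. B. Tsybakov, N. Verzelen, Detection boundary in sparse regression, Electronic Journal of Statistics 4 (2010) 1476–1526.

[15] O. Catoni, PAC-Bayesian Supervised Classification, IMS Lecture Notes 56, 2007.

[16] A. M. Frieze, On the independence number of random graphs, Discrete Mathematics 81 (1990) 171–175.

[17] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

## Appendix

### Appendix A: Auxiliary lemmas

We use $G(x)\le e^{-x^2/2}$ and $G(x)\sim\sqrt{2/\pi}\,x^{-1}e^{-x^2/2}$. For jointly normal standard variables with correlation $\rho$, considering $\zeta_1\pm\zeta_2$ gives
$$
P(|\zeta_1|\ge x,\ |\zeta_2|\ge x)\le2\exp\{-x^2/(1+|\rho|)\}. \tag{A.1}
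$$
A standard Gaussian $k\times q$ matrix $\Xi$ satisfies [13]
$$
P(\|\Xi\|>\sqrt k+\sqrt q+x)\le e^{-x^2/2}. \tag{A.2}
$$

Let $\nu(r)$ be the normalized measure of a cap of angular radius $r$ in $\mathbb S^q$. It is proportional to $\int_0^{r\wedge\pi}\sin^{q-1}a\,da$. For $r\le\pi/2$ and $k\ge1$,
$$
\nu(kr)\le k^q\nu(r),\qquad \nu(r)\le\tfrac12\sin^qr,\qquad \nu(\pi/4)\ge(2r)^{-q}\nu(r). \tag{A.3}
$$
These follow, respectively, from concavity of the sine, the substitution $\sin a=\sin r\sin a'$, and $2a/\pi\le\sin a\le a$.

The first lemma reduces (1) to a sequence model. The analogy between the two is familiar in uncensored sparse regression [14].

**Lemma 1.** *Assume Condition 1 and let $\Omega=\sum_j\|\mu_j\|^2$. The law of the data is within total variation distance $O(\{\Omega(\Omega+q)/n\}^{1/2})$ of a law under which*
$$
U_j=\mu_j+\xi_j,\qquad \xi_j\ \text{independent }\mathcal N(0,\mathbf I_{q+1}), \tag{A.4}
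$$
*and the conditional law of the data given $(U_j)_j$ does not depend on $\theta$. The implied constant depends only on $\mathcal I$.*

*Proof.* Let $P_\theta$ be the law of one observation and put $a=(\widetilde Z^\top\theta_j)_{j\le d}$. Define $Q_\theta$ by drawing $(Z,Y,\delta)$ from $P_0$ and then $X\sim\mathcal N(T^*a,\mathbf I_d)$.

Condition on $Z$. Let $h=\|a\|$ and $a^\top X=h\zeta$, so that $\zeta$ is standard normal under $P_0$. The two densities relative to $P_0$ are
$$
g_P=E_0\big(e^{h\zeta T-h^2\zeta^2/2}\mid X,Z,Y,\delta\big),\qquad g_Q=e^{h\zeta T^*-h^2T^{*2}/2}.
$$
Jensen's inequality gives $E_0e^{T^{*2}/4}\le E_0e^{T^2/4}<\infty$. Let $h$ be below a small absolute constant. By $|e^x-1-x|\le x^2e^{|x|}$, both densities equal $1+h\zeta T^*+O(h^2)$ in $L^4(P_0)$. Also $1/g_Q$ is bounded in $L^2(P_0)$. Hence the squared Hellinger distance is at most
$$
E_0\{(g_P-g_Q)^2/g_Q\}=O(h^4).
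$$
For larger $h$, the bound $O(h^4)$ on that distance is trivial. Minkowski's inequality gives $E\|a\|^4=O(\Omega^2/n^2)$. The $n$-fold products are therefore at distance $O(\Omega/\sqrt n)$.

Under $Q_\theta$, the matrix $\mathbf A$ has full column rank almost surely. Given $(Z_i,Y_i,\delta_i)_i$, the $\mathbf x_j$ are independent $\mathcal N(\mathbf A\theta_j,\mathbf I_n)$. Replace their means by $\mathbf A(\mathbf A^\top\mathbf A)^{-1/2}\mu_j$. With $\mathbf V=\mathbf A^\top\mathbf A/(n\mathcal I)$, the Kullback–Leibler cost is
$$
\frac12\sum_jE\|(\mathbf V^{1/2}-\mathbf I)\mu_j\|^2\le\frac12\sum_jE\|(\mathbf V-\mathbf I)\mu_j\|^2=O(q\Omega/n).
$$
Here we used $E\mathbf V=\mathbf I$ and $E_0\{T^{*4}\|\widetilde Z\|^2(\widetilde Z^\top\mu_j)^2\}=O(q\|\mu_j\|^2)$.

After the replacement, (A.4) holds. The remaining data are $(Z_i,Y_i,\delta_i)_i$ and the residuals of the $\mathbf x_j$ on $\mathbf A$. They are independent of $(U_j)_j$, with a law free of $\theta$. Pinsker's inequality finishes the proof. ∎

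The distance in Lemma 1 tends to zero, uniformly, under the assumptions of either theorem. All asymptotic statements may thus be proved in model (A.4), allowing randomized procedures.

The next lemma is a form of PAC-Bayesian smoothing [15].

**Lemma 2.** *Let $\mathcal V\subset\mathbb S^q$ lie in a cap of radius $r_1$. Let $H(v)=\sum_jh(v,\xi_j)$ be a sum of at most $d$ independent terms. Suppose $Ee^{h(v,\xi_j)}\le1+A/d$, with $A\ge0$, for all $v$ within angle $r$ of $\mathcal V$. Let $\overline H(u)$ be the average of $H$ over the cap of radius $r$ around $u$. Then*
$$
P\Big\{\sup_{u\in\mathcal V}\overline H(u)>q\log(1+r_1/r)+A+y\Big\}\le e^{-y}.
$$

*Proof.* By Jensen's inequality, $\sup_ue^{\overline H(u)}$ is at most $\nu(r)^{-1}$ times the integral of $e^{H}$ over the $r$-neighborhood of $\mathcal V$. This bound has expectation at most $e^A\nu(r_1+r)/\nu(r)$. Apply (A.3) and Markov's inequality. ∎

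**Lemma 3.** *Let $u^*$ be a unit vector and $x_j=u^{*\top}U_j$. Let $\Xi$ have rows $U_j-x_ju^*$, for $j$ in a given index set. If $u$ is a unit vector with $\rho=u^\top u^*\ge0$, $\tau>0$ and $a=\tau(1-\rho)/2$, then*
$$
\sum_j(u^\top U_j-\tau)_+\le\sum_j(x_j-\tau-a)_++\|\Xi\|^2/\tau .
$$
*The same holds with $|u^\top U_j|$ and $|x_j|$ in place of $u^\top U_j$ and $x_j$.*

*Proof.* Write $u^\top U_j=\rho x_j+\sqrt{1-\rho^2}\,y_j$, where $\sum_jy_j^2\le\|\Xi\|^2$. For all real $x$ and $y$,
$$
\rho x-\tau\le(x-\tau)_+-2a,\qquad \sqrt{1-\rho^2}\,|y|\le a+y^2/\tau .
$$
Add these, take positive parts and sum over $j$. ∎

### Appendix B: Proofs of Theorems 1 and 2

In the proof of Theorem 1, write $\psi=\psi(b)$. It is bounded away from zero, and $\psi\ge b$.

**Proof of Theorem 1(a).**

*Step 1: the prior.* Let $m=t+b$ and $\epsilon=(s+s^{2/3})/d\le2e^{-t^2/2}$. Draw $u^*$ from the uniform distribution $\Pi$ on $\mathcal U$. Independently for each gene, set $\mu_j=mu^*$ with probability $\epsilon$, and $\mu_j=0$ otherwise. Then $|\mathcal S|/s\to1$ in probability, and $\theta\in\Theta(s,b)$ with probability tending to one. We work with this prior, since conditioning on $\Theta(s,b)$ preserves $o_p(1)$ statements.

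Put $\ell(x)=e^{mx-m^2/2}$. Since $m^2+t^2\ge2mt$, we have $\epsilon\ell(x)\le2e^{m(x-t)}$. Given $u^*$ and the data, gene $j$ is active with probability $\chi(x_j)$, where $x_j=u^{*\top}U_j$ and
$$
\chi(x)=\frac{\epsilon\ell(x)}{1-\epsilon+\epsilon\ell(x)}\le\min\{1,4e^{m(x-t)}\}.
$$

If $\sum_jw_j>Ks$ and $|\mathcal S|\le2s$, then $\mathrm{FDP}\ge1-2/K$. It therefore suffices to prove $\mathrm{TPP}\le\pi^*+o_p(1)$ for procedures with $\sum_jw_j\le Ks$, for each fixed $K$.

*Step 2: the bound $\Phi(b)$.* The number of active genes with $x_j>t-t^{-1/2}$ is $s\{\Phi(b)+o_p(1)\}$. The other active genes receive expected total weight at most $4Kse^{-m/\sqrt t}=o(s)$. This settles the case $\pi^*=\Phi(b)$.

*Step 3: the posterior misses the true direction.* Now assume $\Delta\le1-2\gamma$ for a fixed $\gamma>0$. Then $q\Lambda\ge2st\psi$, which says $\Lambda e^{-\Lambda}\ge2\psi/t$. Hence $\Lambda=O(\log t)$ and $s=o(q)$.

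The likelihood ratio of direction $u$ against the global null is
$$
L_u=\prod_{j=1}^d\{1-\epsilon+\epsilon\ell(u^\top U_j)\}.
$$
Let $L_u^{\mathcal S}$ be the product over active genes, and put $\rho=u^\top u^*$. We claim that
$$
\int_{\rho\ge1/2}L_u^{\mathcal S}\,\Pi(du)=o_p(1). \tag{B.1}
$$

By symmetry, $\mathcal U$ has normalized measure $1/\{2(q+1)\}$. So (A.3) gives, for $\rho_0\ge0$,
$$
\Pi(\rho\ge\rho_0)\le(q+1)(1-\rho_0^2)^{q/2}. \tag{B.2}
$$
Each factor of $L_u$ is at most $3e^{m(u^\top U_j-t)_+}$. Apply Lemma 3 to the active genes, and use (A.2) and $s=o(q)$. With probability tending to one, for all $u$ with $\rho\ge0$,
$$
\log L_u^{\mathcal S}\le2q+m\sum_{j\in\mathcal S}\{x_j-t-t(1-\rho)/2\}_+ . \tag{B.3}
$$
Let $\omega=e^{-(1-\gamma)\Lambda}$ and $c_*=e^{-6}/2$. We split the integral into three regions.

(i) *$1-\rho\le\omega$.* The right side of (B.3) is at most
$$
2q+\{1+o_p(1)\}st\psi\le\{1-2\gamma+o_p(1)\}q\Lambda/2 .
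$$
By (B.2), the region has mass at most $\exp\{-(1-\gamma)q\Lambda/2+O(q)\}$. Its contribution is $o_p(1)$.

(ii) *$\omega<1-\rho\le c_*$.* We have $t\omega/2=qe^{\gamma\Lambda}/(2st)\ge\psi e^{\gamma\Lambda}/\Lambda$, so eventually $b-t\omega/2\le-\Lambda$. The last term of (B.3) is thus at most $m\sum_{j\in\mathcal S}(x_j-m-\Lambda)_+$. This has expectation
$$
O\{st\,\psi(-\Lambda)\}=O(q\Lambda e^{-\Lambda^2/2})=o(q).
$$
The region has mass at most $(q+1)e^{-3q}$, so its contribution is $o_p(1)$.

(iii) *$1/2\le\rho<1-c_*$.* Integrating over the components orthogonal to $u^*$ gives
$$
E\{L_u^{\mathcal S}\mid u^*,\mathcal S,(x_j)_j\}=\prod_{j\in\mathcal S}\big(1-\epsilon+\epsilon e^{m\rho x_j-m^2\rho^2/2}\big)\le\exp\Big\{\sum_{j\in\mathcal S}g(x_j)\Big\},
$$
where
$$
g(x)=\sup_{1/2\le\rho\le1-c_*}\log\big\{1+2e^{(x^2-t^2)/2-(x-m\rho)^2/2}\big\}.
$$
If $|x-m|\le\sqrt t$, then $x^2-t^2=o(t^2)$ and $x-m\rho\ge c_*t/2$, so $g(x)=o(1)$ uniformly. For all $x$, $g(x)\le2+x^2/2$. Hence $Eg(m+\zeta)=o(1)$ and $\sum_{j\in\mathcal S}g(x_j)=o_p(s)$. The region has mass at most $(q+1)(3/4)^{q/2}$. The conditional Markov inequality completes the proof of (B.1).

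Given $u^*$, $\mathcal S$ and the active genes, the other factors of $L_u$ are independent with mean one. So (B.1) also holds with $L_u$ in place of $L_u^{\mathcal S}$. The integral $\overline L=\int L_u\,\Pi(du)$ is the likelihood ratio of the marginal law of the data, and so $P(\overline L\le y)\le y$ for all $y>0$. It follows that the posterior mass of $\{u:u^\top u^*\ge1/2\}$ is $o_p(1)$.

*Step 4: the active genes cannot be found.* Let $\pi_j$ be the posterior probability that gene $j$ is active. It is the posterior average of $\chi(u^\top U_j)$.

Fix $u$ with $\rho<1/2$, and decompose $u^\top U_j$ as in the proof of Lemma 3. If $|x_j-m|\le\sqrt t$ and $|y_j|\le t/4$, then $u^\top U_j\le0.8t$ for large $d$. Therefore, uniformly in such $u$,
$$
\sum_{j\in\mathcal S}\chi(u^\top U_j)\le\#\{j\in\mathcal S:|x_j-m|>\sqrt t\}+\frac{16\|\Xi\|^2}{t^2}+4|\mathcal S|e^{-mt/5}=o_p(s),
$$
because $q=o(st^2)$. Together with Step 3, this gives $\sum_{j\in\mathcal S}\pi_j=o_p(s)$. Since $|\mathcal S|/s$ is uniformly integrable,
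$$
E\sum_j\pi_j^2=E\sum_{j\in\mathcal S}\pi_j=o(s).
$$
The Cauchy–Schwarz inequality now yields
$$
E\sum_{j\in\mathcal S}w_j=E\sum_jw_j\pi_j\le\Big(Ks\,E\sum_j\pi_j^2\Big)^{1/2}=o(s).
$$
Hence $\mathrm{TPP}=o_p(1)$. ∎

**Proof of Theorem 1(b).**

*Step 1: FDR control.* This step is carried out in model (1) itself. For a null gene, $\mathbf x_j$ is independent of all other data, and $\mathbf A(\mathbf A^\top\mathbf A)^{-1/2}$ has orthonormal columns. Hence $U_j$ is standard normal and independent of $(\widehat u_{j,\tau})_\tau$. The union bound gives $P(P_j\le x)\le x$. For such p-values, the Benjamini–Yekutieli procedure has FDR at most $\alpha$ under arbitrary dependence [12, Theorem 1.3].

For the power, we may assume $\liminf\Delta>1$ and work in (A.4). Take any sequence of parameters in $\Theta(s,b)$, with direction $u^*$, and any active gene $j$. Passing to a subsequence, let $b$ converge in $(-\infty,\infty]$.

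Set $r=e^{-\Lambda/2}$, and let $\tau$ be the smallest element of $\mathcal T$ that is at least $t/\cos r$. Since $tr^2=q/(st)=2\psi/(\Delta\Lambda)$, we have $\tau-t=o(\psi)$. Write the objective defining $\widehat u=\widehat u_{j,\tau}$ as $F_0+F_1$, the sums over the null genes and the remaining active genes. It is even, so we may take $\widehat u^\top u^*\ge0$. Optimality gives
$$
F_1(u^*)-F_1(\widehat u)\le F_0(\widehat u). \tag{B.4}
$$

*Step 2: the null genes.* Take $h(v,\xi)=t(|v^\top\xi|-t)_+$. Then $Ee^h\le1+2e^{-t^2/2}=1+2s/d$. The mean of a uniform point in the cap of radius $r$ around $u$ is a multiple of $u$, with factor at least $\cos r$. Convexity therefore gives $t\cos r\,F_0(u)\le\overline H(u)$. By Lemma 2, for any given $r_1$, with probability at least $1-e^{-s}$,
$$
\sup_{\angle(u,u^*)\le r_1}F_0(u)\le\frac{q\log(1+r_1/r)+3s}{t\cos r}. \tag{B.5}
$$

*Step 3: the active genes.* Let $a(u)=\tau(1-u^\top u^*)/2$. By (A.2), $\|\Xi\|^2/\tau=O_p\{(q+s)/t\}=o_p(s\psi)$. For active $l$, we have $|x_l|\ge t+b+\zeta_l$ with independent standard normal $\zeta_l$.

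Fix $\kappa>0$. Lemma 3 and Chebyshev's inequality show that, uniformly over $u$ with $u^\top u^*\ge0$ and $a(u)\ge\kappa\psi$,
$$
F_1(u^*)-F_1(u)\ge\sum_{l\in\mathcal S\setminus\{j\}}\min\{\kappa\psi,(|x_l|-\tau)_+\}-o_p(s\psi)\ge s\psi\{J(\kappa)-o_p(1)\}, \tag{B.6}
$$
where
$$
J(\kappa)=\lim\Big\{1-\frac{\psi(b-\kappa\psi(b))}{\psi(b)}\Big\}.
$$
We have $J(\kappa)>0$ for $\kappa>0$, and $J(\kappa)\to1$ as $\kappa\to\infty$. This is clear if $b$ has a finite limit. If $b\to\infty$, then $J(\kappa)=\min(\kappa,1)$.

*Step 4: localization.* With $r_1=\pi$, the right side of (B.5) is $s\psi\{1/\Delta+o(1)\}$. Choose $K$ with $J(K)>\limsup1/\Delta$. Then (B.4) and (B.6) give $a(\widehat u)<K\psi$ with probability tending to one.

On this event, the angle between $\widehat u$ and $u^*$ is at most $r_1=\pi\sqrt{K\psi/t}$. For this radius, $r_1/r=\pi\sqrt{Ky}$, where $y=st\psi/q=\Delta\Lambda/2\to\infty$. Since $\log(1+\pi\sqrt{Ky})=o(y)$, a second use of (B.5) gives $F_0(\widehat u)=o_p(s\psi)$. Applying (B.4) and (B.6) with arbitrary $\kappa$ yields $a(\widehat u)=o_p(\psi)$.

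*Step 5: power.* It follows that $|\widehat u^\top\mu_j|\ge t+b-o_p(\psi)$. Define $t_1>0$ by
$$
t_1^2=t^2+2\log\{|\mathcal T|H_d(\log d)/\alpha\}.
$$
Then $t_1=t+o(1)$. As $\widehat u$ is independent of $U_j$, we get $P(|\widehat u^\top U_j|\ge t_1)\ge\Phi(b)-o(1)$. On that event,
$$
P_j\le\frac{\alpha}{dH_d}\cdot\frac s{\log d}.
$$
Let $k$ be the number of active genes satisfying the last inequality. If $k\ge s/\log d$, all of them are selected. The power is therefore at least $Ek/|\mathcal S|-1/\log d\ge\Phi(b)-o(1)$.

The minimax identity follows by taking expectations in part (a), and $\alpha=1/\log d$ in part (b). ∎

**Proof of Theorem 2.**

Note that $N\to\infty$ and, eventually, $q\le N$. Let $V_z(\tau)$ be the number of false discoveries counted by $R_z(\tau)$, and put $B_j(\tau)=\sum_{k\ge1}1(|\xi_{jk}|\ge\tau)$. We write $G$ for $G(\tau)$. The constant $\eta>0$ is arbitrarily small.

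*Step 1: low thresholds are never selected.* Consider $\tau$ with $dG\ge N\log^3d$, and put $\overline R=dG(1+qG)$. First restrict $\tau$ to multiples of $1/d$, and the direction $v$ to a $d^{-2}$-net of $\mathbb S^q$. There are $e^{O(q\log d)}$ such pairs.

By binomial tail bounds, there is a constant $K$ such that, with probability tending to one,
$$
1+B_j(\tau)\le K(1+qG)\log d
$$
for all $j$ and all these $\tau$. The active genes then contribute $o(\overline R)$ discoveries.

The function $1(|x|\ge\tau)$ is even, so its Hermite expansion gives
$$
P(|v^\top\xi_j|\ge\tau,\ |\xi_{jk}|\ge\tau)\le G^2+v_k^2G .
$$
The null genes thus contribute at most $2\overline R$ in expectation. Apply Bernstein's inequality to their contributions, truncated at $K(1+qG)\log d$. The sum exceeds $(2+\eta)\overline R$ with probability at most $e^{-c_\eta N\log^2d}$, for some $c_\eta>0$. This permits a union bound over the pairs.

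With probability tending to one, $\max_j\|\xi_j\|\le d$. Any direction and threshold can then be handled by lowering $\tau$ by at most $2/d$, which changes $\overline R$ by a factor $1+o(1)$. Hence $R_z(\tau)\le(2+2\eta)\overline R<\overline R/\alpha$ for all $z$ and all $\tau$ in this range. With probability tending to one, $dG(t_0(z))\le N\log^3d$ for every $z$.

*Step 2: a uniform bound on false discoveries.* Fix $\lambda>0$. We show that, with probability tending to one, for all $z$ and all $\tau$ with $dG\le N\log^3d$,
$$
V_z(\tau)\le\frac{\mathcal E+(e^\lambda-1)dG}{\lambda}+K_\lambda\eta\,(dG+N), \tag{B.7}
$$
where $K_\lambda$ depends only on $\lambda$.

First fix $\tau$ with $x=dG/N\in[\eta,2\log^3d]$. Then $\tau^2\asymp\log d$ and $G\le d^{-2/3+o(1)}$. The estimates below are uniform over this range. Since $d(qG)^4\to0$ at its smallest threshold, we may assume $B_j(\tau)\le3$ throughout.

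Call a null gene *long* if $\|\xi_j\|^2\ge\tau^2+8q\log\tau$. By the chi-square Chernoff bound, this has probability at most
$$
(2e/\tau^2)^qe^{-\tau^2/2}=o(G).
$$
The number of long genes is binomial with mean $o(xN)$. So is $\sum_{j\in\mathcal S}B_j(\tau)$, because $sq=o(d)$. Each is at most $\eta xN$, except with probability $e^{-\eta xN}$.

Put $r=1/(\tau\log\tau)$ and $\tau'=\tau-\tau^{-1}(\log\tau)^{-1/4}$. Then
$$
G(\tau')\sim G,\qquad q\log(1+\pi/r)\sim\mathcal E .
$$
Suppose gene $j$ is not long and $|u^\top\xi_j|\ge\tau$. Its component orthogonal to $u$ has squared norm at most $8q\log\tau$. For $v$ uniform on the cap of radius $r$ around $u$,
$$
|v^\top\xi_j|\ge\tau-\tau r^2/2-r|v_\perp^\top\xi_j| ,
$$
where $v_\perp$ is a uniform unit vector orthogonal to $u$. The mean of $(v_\perp^\top\xi_j)^2$ is at most $8\log\tau$. By Chebyshev's inequality, $|v^\top\xi_j|\ge\tau'$ on a fraction $1-o(1)$ of the cap.

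Apply Lemma 2 with $\mathcal V=\mathcal U$ and $h(v,\xi)=\lambda1(|v^\top\xi|\ge\tau')$. Except with probability $e^{-\eta xN}$, at every reference the number of null genes that are not long and pass the first stage is at most
$$
\{1+o(1)\}\,\frac{\mathcal E+(e^\lambda-1)xN+\eta xN}{\lambda}.
$$

It remains to count those that also have $B_j(\tau)\ge1$. Every $v$ within angle $r$ of $\mathcal U$ has $|v_k|\le3/4$ for $k\ge1$, and at most 16 of these coordinates exceed $1/4$ in absolute value. By (A.1) and $q\le d^{1/3}$,
$$
P\{|v^\top\xi_j|\ge\tau',\ B_j(\tau)\ge1\}\le32e^{-4\tau'^2/7}+2qe^{-4\tau'^2/5}=o(G).
$$
Apply Lemma 2 with $h$ equal to $\eta^{-2}$ times the indicator of this event. Since $\mathcal E\le xN/\eta$, there are at most $3\eta xN$ such genes at every reference, except with probability $e^{-\eta xN}$.

Add these counts, and take a union bound over $x=\eta(1+\eta)^i$, $i\ge0$. The failure probabilities sum to $o(1)$. Monotonicity of $V_z(\tau)$ in $\tau$ gives (B.7).

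*Step 3: a reference with many false discoveries.* Pass to a subsequence on which $\mathcal E/N\to\sigma$ and $f_d\to f$. Fix $0<x<y$ with
$$
y\log(y/x)-y+x<\sigma, \tag{B.8}
$$
and define $\tau$ by $dG=xN$. We show that some $z$ with $\|z\|\le1$ admits at least $\{y-o_p(1)\}N$ null genes at threshold $\tau$. The argument combines a second moment bound with concentration, following Frieze [16].

The directions with $\|z\|\le1$ form a cap of radius $\pi/4$. Take a maximal subset $\mathcal G$ with angular separation $(\log\tau)/\tau$. By (A.3), $\log|\mathcal G|\ge\{1-o(1)\}\mathcal E$. For distinct $u,v\in\mathcal G$, (A.1) gives
$$
P(|u^\top\xi_j|\ge\tau,\ |v^\top\xi_j|\ge\tau)\le2e^{-\tau^2/2-(\log\tau)^2/8}=o(G). \tag{B.9}
$$

Let $M_u$ be the number of null genes with $|u^\top\xi_j|\ge\tau$, and let $M=\max_{u\in\mathcal G}M_u$. Define
$$
W_u=\frac{(y/x)^{M_u}}{\{1+(y/x-1)G\}^{d-s}}\;1(|M_u-yN|\le\eta N).
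$$
The fraction is a likelihood ratio that makes $M_u$ binomial with mean asymptotic to $yN$. Hence $EW_u\to1$. For small $\eta$ and large $d$, (B.8) gives $W_u\le|\mathcal G|$. For $u\ne v$, dropping the indicators and using (B.9) gives
$$
EW_uW_v\le\exp\{(y/x-1)^2\,o(dG)\}=e^{o(N)}.
$$
The average of the $W_u$ therefore has mean tending to one and second moment at most $1+e^{o(N)}$. By the Cauchy–Schwarz inequality,
$$
P\{M\ge(y-\eta)N\}\ge e^{-o(N)}. \tag{B.10}
$$

Deleting one gene lowers $M$ by at most one, and these decrements sum to at most $M$. Such self-bounding functions satisfy [17, Corollary 3.7 and Theorem 6.12]
$$
\operatorname{var}M\le EM,\qquad P(M\ge EM+a)\le\exp\Big(-\frac{a^2}{2EM+2a/3}\Big).
$$
The second inequality and (B.10) force $EM\ge(y-2\eta)N$ eventually. As $\eta$ is arbitrary, the first then gives $M\ge\{y-o_p(1)\}N$.

The direction attaining $M$ depends only on null genes. In that direction each active gene has mean at least $3\sqrt{(\log d)/2}$, while $\tau\le\sqrt{2\log d}$. So $s-o_p(N)$ active genes pass as well.

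*Step 4: conclusion.* Let $R_*=1/\{1-f+D(f)\}$. The equation defining $f_d$ gives
$$
\sigma=R_*D(f),\qquad 1-\sigma=R_*(1-f).
$$
Fix $\kappa\in(0,1)$, and put $x=\kappa\alpha R_*$ and $dG(\tau)=xN$.

If $\sigma>0$, the left side of (B.8) equals $\kappa\sigma$ at $y=\kappa fR_*$. Step 3 thus applies with some slightly larger $y$. If $\sigma=0$, then $f=\alpha$, and the conclusion of Step 3 holds at $z=0$ with $y=x$, by the law of large numbers. In both cases $1-\sigma+y>\kappa R_*=x/\alpha$.

Since $qG\to0$, with probability tending to one some $z$ satisfies the inequality in Algorithm 1 at $\tau$. Moreover $\tau\le t_p$, because $dG(t_p)\asymp\sqrt{\log d}/q=o(N)$. Letting $\kappa\uparrow1$, the number $\widehat R$ of reported effects satisfies
$$
\widehat R\ge\{R_*-o_p(1)\}N. \tag{B.11}
$$
At most $s$ of them are true, so $\mathrm{FDP}\ge1-s/\widehat R\ge f-o_p(1)$.

For the reverse inequality, both branches of Algorithm 1 give $dG(t_0(\widehat z))\le\alpha\widehat R+1$. By Step 1, we may apply (B.7) at $t_0(\widehat z)$. Divide by $\widehat R$, use (B.11), and let $\eta\downarrow0$. For every $\lambda>0$,
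$$
\mathrm{FDP}\le\frac{D(f)+\alpha(e^\lambda-1)}{\lambda}+o_p(1).
$$
The fraction equals $f$ at $\lambda=\log(f/\alpha)$ when $f>\alpha$. It tends to $f$ as $\lambda\downarrow0$ when $f=\alpha$. Hence $\mathrm{FDP}=f_d+o_p(1)$.

Finally, $f_d\to\alpha$ if and only if $s/\mathcal E\to\infty$. Bounded convergence gives the statement about the FDR. ∎
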